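# Optimal Rates for Regression with Interval Targets without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies *regression with interval targets* (RIT), where each target is seen only through a random interval around it. Cheng et al. (2023) proved consistency when some model fits the targets exactly, and bounded a surrogate risk at rate $\sqrt{d\log n/n}$. We keep their sampling model, drop the exact-fit assumption, and bound the true mean absolute error. First, we show that no convex loss is consistent in this setting. Second, for pseudo-dimension $d$, targets in $[0,B]$ and intervals of size at most $q$, we show that the optimal excess risk has order $\sqrt{R^\star\Delta}+\Delta$. Here $R^\star$ is the best risk in the class and $\Delta=(B+q)(d+\log(1/\delta))/n$. Third, we give a rounded version of their loss that is optimal up to one logarithm for every bounded class. Finally, we determine the worst-case sample complexity for every metric entropy profile when $q\gtrsim B$.

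## 1. Introduction

Annotators can often bracket a quantity that they cannot measure. *Regression with interval targets* (RIT) asks how accurately a real-valued predictor can be learned from such brackets.

Cheng et al. (2023) introduced a sampling model for RIT and the *limiting method*, which minimizes the distance from the prediction to the interval. Their Theorems 4.1 and 4.2 show that it identifies the optimal model if that model has zero risk. Their Theorem 4.4 bounds the excess surrogate risk by $O(\sqrt{(d\log n+\log(1/\delta))/n})$, where $d$ is the pseudo-dimension. This leaves open the rate for the true risk, the effect of noise or misspecification, and the case of classes with infinite pseudo-dimension.

We address these questions in the same sampling model. Our contributions are as follows:

- We show that every convex loss, including the limiting loss, is inconsistent for the mean absolute error once targets are noisy (Proposition 4.1).
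- We give a bound on the true excess risk that is optimal simultaneously in the sample size, pseudo-dimension, confidence, interval size and best risk (Theorem 4.2). In the setting of Cheng et al. the rate is $d/n$.
- We propose an unbiased *rounded limiting loss*. We prove upper and lower bounds for every class in terms of its fat-shattering scales (Theorems 4.3 and 4.4). For example, norm-bounded linear regression has minimax rate $n^{-1/3}$ from intervals, against $n^{-1/2}$ from exact targets.
- We show that for wide intervals the worst-case sample complexity is governed by the integral of the metric entropy, with no square root (Theorem 4.6).

The results are statistical, and we make no claim of computational efficiency. All proofs are in the appendices.

## 2. Related Work

**Regression with interval targets.** The closest work after Cheng et al. (2023) is Pukdee et al. (2025). They allow general interval distributions and bound the true error for Lipschitz classes and deterministic targets. Their agnostic bound contains terms that do not vanish as $n\to\infty$. We use the more specific model of Cheng et al. and obtain vanishing excess risk, with lower bounds.

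**Censored and quantized data.** Bian et al. (2026) use an unbiased transformation of the squared loss for interval-censored data. Groeneboom & Jongbloed (2025) study the link between interval censoring and uniform deconvolution. The lattice identity in Lemma 3.1 is the principle behind dithered quantization (Gray & Stockham, 1993). For smoothness classes, the exponent in Corollary 4.5 is familiar from boundary estimation (Korostelev & Tsybakov, 1993) and from online learning with one-sided feedback (Cesa-Bianchi et al., 2017).

**Tools from learning theory.** Theorem 4.2 combines our Lemma 3.2 with the reduction from quantile regression to classification of Langford et al. (2006) and the optimal classifier of Mathiasen et al. (2026). Its lower bound adapts Devroye & Lugosi (1995). Our cell-counting lemma builds on the coordinate convex hulls of Vershynin (2005) and Rudelson & Vershynin (2006). Our chaining lemma uses ideas of Haussler (1995) and Asadi et al. (2018). Theorem 4.6 uses Bayesian duality as in Bubeck et al. (2015), and the one-dimensional smoothing kernel of Bubeck et al. (2017).

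## 3. Regression with Interval Targets

**Notations.** The pair $(x,y)$ has an arbitrary distribution $p$ on $\mathcal X\times[0,B]$. The hypothesis space $\mathcal F$ consists of functions $\mathcal X\to[0,B]$. We take $\mathcal F$ countable, which covers separable classes, and assume that data-dependent maps are measurable. The risk and the best risk are
$$R(f)=\mathbb E|f(x)-y|,\qquad R^\star=\inf_{f\in\mathcal F}R(f).$$
A learner sees $n$ independent examples $(x_i,S_i)$ and may output any function $\hat f$. The minimax excess risk is
$$\mathcal E_n(\mathcal F)=\inf_{\hat f}\sup_p\big(\mathbb E R(\hat f)-R^\star\big).$$
The letters $c,C$ denote positive universal constants.

**Fat-shattering scales.** Points $x_1,\dots,x_j$ are *shattered with gap $\gamma$* if there is $r\in\mathbb R^j$ with the following property. For every $E\subseteq[j]$, some $f\in\mathcal F$ has $f(x_i)\ge r_i+\gamma$ for $i\in E$ and $f(x_i)\le r_i$ for $i\notin E$. Let $\gamma_j$ be the supremum of the gaps with which $j$ points can be shattered. Then $B\ge\gamma_1\ge\gamma_2\ge\dots\ge0$, and the pseudo-dimension is the number of nonzero $\gamma_j$.

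### 3.1. Data Generation Process

Following Cheng et al. (2023), given $(x,y)$ the interval $S=[\underline y,\overline y]$ has density
$$p(S\mid y)=\frac{2}{q^2}\,\mathbb I[\,y\in S,\ |S|\le q\,].$$
Write $w=|S|$, and extend the endpoints to the lattice $\Lambda=\underline y+w\mathbb Z$. The interval is the cell of $\Lambda$ that contains $y$.

**Lemma 3.1.** *The width $w$ is independent of $(x,y)$, and $\mathbb E[1/w]=2/q$. Given $(x,y,w)$, the lattice $\Lambda$ is a uniformly shifted copy of $w\mathbb Z$. Hence $\Lambda$ is independent of $(x,y)$, and for every integrable $\varphi$,*
$$\mathbb E\Big[w\sum_{t\in\Lambda}\varphi(t)\,\Big|\,x,y,w\Big]=\int\varphi(t)\,dt.\tag{1}$$

### 3.2. From Intervals to Thresholds

Given $(x,S)$, select at most one point $t\in\Lambda\cap[0,B]$, each with probability $w/(B+q)$. If none is selected, discard the example. Otherwise set $\xi=+1$ if $t\le\underline y$, and $\xi=-1$ if not. We call $(x,t,\xi)$ a *threshold example*.

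**Lemma 3.2.** *An example is retained with probability $B/(B+q)$, independently of $(x,y)$. Given retention, $t$ is uniform on $[0,B]$ and independent of $(x,y)$, and $\xi=\operatorname{sgn}(y-t)$ almost surely.*

## 4. The Proposed Methods

The limiting loss is $\psi_{\rm LM}(a,S)=\operatorname{dist}(a,S)$. For the mean squared error, regression on the midpoint of $S$ is already unbiased. For the mean absolute error, neither the limiting loss nor any other convex loss suffices.

**Proposition 4.1.** *Let $\psi(a,S)\ge0$ be convex in $a\in\mathbb R$, with $\mathbb E[\psi(a,S)\mid y]<\infty$ for all $a,y$. There is a law of $y$ on at most two points for which some minimizer of $\mathbb E\psi(a,S)$ over $[0,B]$ does not minimize $\mathbb E|a-y|$.*

### 4.1. The Thresholding Method

Let $h_f(x,t)=+1$ if $f(x)>t$, and $-1$ otherwise. The thresholding method runs the classifier of Mathiasen et al. (2026) for the class $\{h_f:f\in\mathcal F\}$ on the threshold examples. From its output $\hat h$, it returns
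$$\hat f(x)=\int_0^B\mathbb I[\hat h(x,t)=+1]\,dt.$$

**Theorem 4.2.** *Let $\Delta=(B+q)(d+\log(1/\delta))/n$.*

*(a) Suppose that $\mathcal F$ has pseudo-dimension $d\ge1$ and $R^\star$ is attained. For $\delta\le1/2$, with probability at least $1-\delta$, the thresholding method satisfies*
$$R(\hat f)-R^\star\le C\big(\sqrt{R^\star\Delta}+\Delta\big).$$

*(b) For every $d\ge2$ there is a class of pseudo-dimension $d$ with the following property. For all $n,q$, all $\delta\le1/20$, all $r\in[0,B]$ and every learner, some distribution has $R^\star\le r$ and, with probability greater than $\delta$,*
$$R(\hat f)-R^\star\ge c\min\{B,\sqrt{r\Delta}+\Delta\}.$$

To compare with Cheng et al., note that the distance from $y$ to either endpoint has density at most $2/q$. This gives $\mathbb E\psi_{\rm LM}(f(x),S)\le\min\{1,B/q\}R(f)$. When $R^\star=0$, the surrogate risk of our predictor is therefore at most $CB(d+\log(1/\delta))/n$, in place of their $\sqrt{d\log n/n}$ rate. The range $B$ plays the role of their loss bounds.

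### 4.2. The Rounded Limiting Method

Our second method returns a member of $\mathcal F$ and needs neither $q$ nor $B$. It rounds the limiting loss up to a multiple of the interval size:
$$\psi_{\rm RL}(a,S)=|S|\left\lceil\frac{\psi_{\rm LM}(a,S)}{|S|}\right\rceil.$$
Almost surely, this is $w$ times the number of points of $\Lambda$ strictly between $a$ and $y$. By Eq. (1),
$$\mathbb E[\psi_{\rm RL}(a,S)\mid x,y]=|a-y|.\tag{2}$$
Let $\hat f_{\rm RL}$ minimize $\widehat R(f)=\frac1n\sum_i\psi_{\rm RL}(f(x_i),S_i)$ over $\mathcal F$. A minimizer exists because $\widehat R$ takes finitely many values.

**Theorem 4.3.** *For every class, every distribution and every integer $k\ge0$,*
$$\mathbb ER(\hat f_{\rm RL})-R^\star\le C\left(\gamma_{k+1}+\sum_{j=1}^k\sqrt{\frac{\gamma_j(\gamma_j+q)}{jn}}\right).\tag{3}$$
*For $\delta\le1/2$, the excess risk obeys the same bound with probability $1-\delta$ after adding $C\sqrt{B(B+q)\log(1/\delta)/n}$.*

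Appendix C.4 extends the theorem to all convex Lipschitz losses of $a-y$. The next result shows that the bound is nearly optimal for each individual class.

**Theorem 4.4.** *For every class, let*
$$b_n=\sup_{j\ge1}\min\left\{\gamma_j,\sqrt{\frac{j\gamma_j(\gamma_j+q)}n}\right\}.$$
*Then $c\,b_n\le\mathcal E_n(\mathcal F)\le C\,b_n\log(en)$, and $\hat f_{\rm RL}$ attains the upper bound.*

The logarithm disappears when the scales decay polynomially, except at one exponent.

**Corollary 4.5.** *Fix $B,q>0$. If $\gamma_j\asymp j^{-\alpha}$ with $\alpha>0$ and $\alpha\ne1$, then*
$$\mathcal E_n(\mathcal F)\asymp n^{-\min\{1/2,\ \alpha/(1+\alpha)\}}.$$

With exact targets, the rate $n^{-1/2}$ holds for all $\alpha>1/2$. Intervals move this transition to $\alpha=1$. Linear predictors of norm at most one on the unit ball of $\ell_2$, shifted into $[0,2]$, have $\gamma_j=2/\sqrt j$. Their rate is thus $n^{-1/3}$. Bounded $1$-Lipschitz functions on $[0,1]^D$ with $D\ge2$ have rate $n^{-1/(D+1)}$.

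### 4.3. The Averaging Method

Near $\alpha=1$, many scales contribute equally to Eq. (3). An averaging argument combines them more efficiently. Let $\mathcal N(s)$ be the least number of sup-norm balls of radius $s$, centered in $\mathcal F$, that cover $\mathcal F$.

**Theorem 4.6.** *(a) For every class and every $\varepsilon\in(0,B]$,*
$$\mathcal E_n(\mathcal F)\le C\left(\varepsilon+\frac{B+q}{n\varepsilon}\int_\varepsilon^B\log\mathcal N(s)\,ds\right).$$

*(b) For every nonincreasing $H:(0,B]\to\{0,1,2,\dots\}$ there is a class with $\log_2\mathcal N\le H$ such that*
$$\mathcal E_n(\mathcal F)\ge\frac{\varepsilon}{16}\qquad\text{whenever}\qquad1\le n\le\frac q{\varepsilon^2}\int_\varepsilon^BH(s)\,ds.$$

For $q\gtrsim B$, the worst-case sample complexity under the entropy bound $H$ is therefore $q\varepsilon^{-2}\int_\varepsilon^BH$, up to constant factors in $n$ and $\varepsilon$. No regularity of $H$ is needed. In the critical case $H(s)\asymp1/s$, the worst-case rate is $\Theta(\sqrt{\log n/n})$ for every fixed $q$.

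## 5. Conclusion

We removed the realizability assumption from the theory of RIT and replaced the surrogate bound by bounds on the true risk. They are optimal in all parameters for finite pseudo-dimension, and for every entropy profile when intervals are wide. For an individual class, a logarithmic gap can remain. For Lipschitz functions on $[0,1]$, we only place the rate between $n^{-1/2}$ and $\sqrt{\log n/n}$. Closing this gap and finding efficient algorithms are left for future work.

## A. Proofs about the Problem Setting

### A.1. Proof of Lemma 3.1

Given $(x,y)$, the pair $(\underline y,w)$ has density $2/q^2$ on $\{0<w\le q,\ y-w\le\underline y\le y\}$. So $w$ has density $2w/q^2$ on $(0,q]$, which gives $\mathbb E[1/w]=2/q$. Given $w$, the point $\underline y$ is uniform on an interval of length $w$, hence uniform modulo $w$. Integrating over one period gives Eq. (1). ∎

### A.2. Proof of Lemma 3.2

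The selection probabilities sum to at most $(B/w+1)w/(B+q)\le1$, so the rule is well defined. By Eq. (1), given $(x,y)$, a point of a Borel set $E\subseteq[0,B]$ is selected with probability $|E|/(B+q)$. Almost surely $\underline y<y<\overline y$. In that case a lattice point is below $y$ exactly when it is at most $\underline y$. ∎

### A.3. Proof of Proposition 4.1

Let $g_y(a)=\mathbb E[\psi(a,S)\mid y]$, and let $J(a,S)\ge0$ be the jump of the derivative of $\psi(\cdot,S)$ at $a$. By dominated convergence of difference quotients, the jump of $g_y'$ at $a=y$ is $\int J(y,S)p(S\mid y)\,dS$. For each $S$, the function $J(\cdot,S)$ vanishes off a countable set. By Tonelli's theorem, there is $y_0\in(0,B)$ such that $g_{y_0}$ is differentiable at $y_0$.

Suppose that the proposition fails. The point mass at $y_0$ then forces $g_{y_0}'(y_0)=0$. The point mass at $B$ forces $g_B(B)<g_B(y_0)$, so $g_B$ has a negative right derivative at $y_0$. Hence $y_0$ does not minimize $\frac23g_{y_0}+\frac13g_B$. But $y_0$ is the unique median of the corresponding two-point law, a contradiction. ∎

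## B. Proof of Theorem 4.2

### B.1. The Upper Bound

Theorem 1 of Mathiasen et al. (2026) states the following. For a binary class of VC dimension $d\ge1$ with minimum error $L^\star$, there is a learner, using neither $L^\star$ nor $\delta$, whose output on $m$ examples satisfies
$$L(\hat h)\le L^\star+C\left(\sqrt{\frac{L^\star(d+\log(48/\delta))}m}+\frac{d+\log(48/\delta)}m\right)$$
with probability at least $1-\delta$.

The class $\{h_f\}$ has VC dimension $d$. Lemma 3.2 gives $BL(h_f)=R(f)$, so $BL^\star=R^\star$. Since $y=\int_0^B\mathbb I[y>t]\,dt$, the triangle inequality gives $R(\hat f)\le BL(\hat h)$.

If $\Delta\ge B/16$, the claim follows from $R(\hat f)\le B$. Otherwise $nB/(B+q)\ge8\log(2/\delta)$. By Chernoff's bound, at least $nB/(2(B+q))$ examples are retained with probability at least $1-\delta/2$. Given their number, they are independent and identically distributed. Apply the cited theorem with confidence $\delta/2$ and multiply by $B$. ∎

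### B.2. A Lemma for the Lower Bounds

All our lower bounds use the following form of Assouad's argument. Take distinct points $x_1,\dots,x_k$ with masses $\pi_i$, and put any remaining mass on a point $x_0$ with $y=0$. Take $[a_i,a_i+s_i]\subseteq[0,B]$ with $s_i>0$, and $\beta_i\in[0,1]$. For $\sigma\in\{\pm1\}^k$, let $p_\sigma$ give $x_i$ the target $a_i+s_i$ with probability $(1+\sigma_i\beta_i)/2$, and $a_i$ otherwise.

Let $\tau_i$ be the largest total variation distance between the laws of the $n$ interval examples under two sign vectors that differ only at $i$. Below, $\mathbb E_\sigma$ averages over uniform $\sigma$.

**Lemma B.1.** *With $\theta_i=\pi_i\beta_i^2\min\{1,2s_i/q\}$,*
$$\tau_i^2\le2n\theta_i,\qquad1-\tau_i\ge\tfrac12(1-\theta_i)^{2n}.$$
*Suppose that $f_\sigma\in\mathcal F$ satisfy $f_\sigma(x_i)\in[a_i,a_i+s_i]$ and $\mathbb E_\sigma[\sigma_if_\sigma(x_i)]\ge g_i$, and vanish at $x_0$ if it is used. Then every learner has*
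$$\mathbb E_\sigma\mathbb E[R(\hat f)-R^\star]\ge\sum_i\pi_i\beta_i\Big(g_i-\frac{s_i\tau_i}2\Big).$$

*Proof.* An interval containing both possible targets has the same density under each. So flipping $\sigma_i$ changes the density of an example only if $x=x_i$ and $S$ contains exactly one of them. By Lemma 3.1, under either target, $S$ misses the other with probability
$$\rho_i=\mathbb E\min\{1,s_i/w\}\le\min\{1,2s_i/q\}.$$
The Hellinger affinity of one example is therefore $1-\pi_i\rho_i(1-\sqrt{1-\beta_i^2})\ge1-\theta_i$. Affinities multiply, and squared total variation is at most one minus squared affinity. Thus $1-\tau_i^2\ge(1-\theta_i)^{2n}$, which gives both inequalities.

Clipping $\hat f(x_i)$ to $[a_i,a_i+s_i]$ and setting $\hat f(x_0)=0$ cannot increase the risk. A prediction $v$ in this range has conditional risk $s_i/2-\beta_i\sigma_i(v-a_i-s_i/2)$. Hence
$$R(\hat f)-R(f_\sigma)=\sum_i\pi_i\beta_i\sigma_i\big(f_\sigma(x_i)-\hat f(x_i)\big).$$
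Pairing sign vectors that differ at $i$ gives $\mathbb E_\sigma\mathbb E[\sigma_i\hat f(x_i)]\le s_i\tau_i/2$. ∎

### B.3. The Lower Bound

Let $\mathcal F$ be all $\{0,B\}$-valued functions on $\{x_0,\dots,x_{d-1}\}$. Put
$$D=d+\log\frac1\delta,\quad u=\frac{\min\{1,\Delta/B\}}{100},\quad\pi=\max\Big\{u,\frac rB\Big\},\quad\beta=\sqrt{\frac u\pi}.$$
Use Lemma B.1 with $k\le d-1$, $\pi_i=\pi/k$, $\beta_i=\beta$, $a_i=0$, $s_i=B$ and $f_\sigma(x_i)=B(1+\sigma_i)/2$. Then $R^\star=B\pi(1-\beta)/2\le r$.

After clipping, the excess risk is $Z=\frac{\pi\beta}k\sum_i|\hat f(x_i)-f_\sigma(x_i)|\in[0,\Gamma]$, where
$$\Gamma=B\pi\beta=\max\{Bu,\sqrt{rBu}\}\ge c\min\{B,\sqrt{r\Delta}+\Delta\}.$$
Since $\min\{1,2B/q\}\le3B/(B+q)$, we have $\theta_i\le0.01$ and $n\theta_i\le0.03D/k$. Therefore $1-\tau_i\ge\frac12e^{-0.12D/k}$.

If $\log(1/\delta)\le d$, take $k=d-1$, so that $D/k\le4$. Then $\mathbb E_\sigma\mathbb EZ\ge\Gamma e^{-0.48}/4>0.15\,\Gamma$. Some $\sigma$ thus has $\Pr[Z\ge\Gamma/20]\ge0.1>\delta$.

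If $\log(1/\delta)>d$, take $k=1$. For any prediction, the values of $Z$ under the two signs sum to $\Gamma$. For one of the signs, therefore,
$$\Pr[Z\ge\Gamma/2]\ge(1-\tau_1)/2\ge\delta^{0.24}/4>\delta.\qquad∎$$

## C. Proof of Theorem 4.3

We first prove two lemmas. One counts the lattice cells met by $\mathcal F$, and the other turns such counts into a Rademacher bound.

### C.1. Counting Cells

**Lemma C.1.** *Fix $x_1,\dots,x_m$ and let $K=\{(f(x_i))_{i\le m}:f\in\mathcal F\}$. Let $\Lambda_1,\dots,\Lambda_m$ be independent uniformly shifted lattices whose possibly random spacings satisfy $\mathbb E[1/w_i]=\lambda$. Let $N$ be the number of open cells of the product grid that meet $K$. Then*
$$\mathbb EN\le\sum_{l=0}^m\prod_{i=1}^l\frac{4m\lambda\gamma_{\lceil i/2\rceil}}i.\tag{4}$$
*Consequently, for every $k\ge0$,*
$$\log\mathbb EN\le4m\lambda\gamma_{k+1}+2\sum_{j\le k}\log\Big(1+\frac{4m\lambda\gamma_j}j\Big).\tag{5}$$

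*Proof.* For bounded $A\subseteq\mathbb R^l$, let $\operatorname{Sh}(A)$ be the open set of points $t$ such that $A$ meets all $2^l$ open orthants with vertex $t$. Write $A_I$ for the projection to the coordinates $I$, and $\Lambda_I=\prod_{i\in I}\Lambda_i$. For any fixed lattices,
$$\#\{\text{open cells meeting }A\}\le\sum_{I\subseteq[l]}|\operatorname{Sh}(A_I)\cap\Lambda_I|,\tag{6}$$
where $I=\emptyset$ contributes $1$.

To see this, encode the cell of $v$ by the set $\{(i,t):t\in\Lambda_i,\ t<v_i\}$. By Pajor's lemma (Pajor, 1985), a finite set family shatters at least as many sets as it has members. A shattered set contains at most one pair $(i,t_i)$ for each $i$. Its thresholds form a point of $\operatorname{Sh}(A_I)\cap\Lambda_I$, which proves Eq. (6).

Let $V_l$ be the supremum of $\operatorname{vol}\operatorname{Sh}(K')$ over restrictions $K'$ of $\mathcal F$ to $l$ points, with $V_0=1$. We claim that
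$$V_l\le4^l\prod_{i\le l}\gamma_{\lceil i/2\rceil}.\tag{7}$$
Fix such a $K'$ and $h>\gamma_{\lceil l/2\rceil}$. By averaging, some translate of $h\mathbb Z^l$ meets $\operatorname{Sh}(K')$ in a set $A$ with $h^l|A|\ge\operatorname{vol}\operatorname{Sh}(K')$. Apply Eq. (6) to $A$, using the grid of spacing $h$ whose cell centers are that translate.

Let $t\in\operatorname{Sh}(A_I)\cap\Lambda_I$ and $\sigma\in\{\pm1\}^I$. Some $a\in A$ has $\sigma_i(a_i-t_i)\ge h/2$ on $I$. Since $a\in\operatorname{Sh}(K')$, some $v\in K'$ has $\sigma_i(v_i-t_i)>h/2$ on $I$. This holds for every $\sigma$, with two consequences:

- The points indexed by $I$ are shattered with gap $h$, so $|I|<l/2$.
- The open cube of side $h$ centered at $t$ lies in $\operatorname{Sh}(K'_I)$.

These cubes are disjoint for distinct $t$, so there are at most $V_{|I|}/h^{|I|}$ such points. Letting $h\downarrow\gamma_{\lceil l/2\rceil}$ gives
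$$V_l\le\sum_{j<l/2}\binom lj\gamma_{\lceil l/2\rceil}^{\,l-j}V_j.$$
By induction and monotonicity of the $\gamma_i$, the right side is at most $2^l4^{l/2}\prod_{i\le l}\gamma_{\lceil i/2\rceil}$. This proves Eq. (7).

For the random lattices, $\mathbb E|\operatorname{Sh}(K_I)\cap\Lambda_I|=\lambda^{|I|}\operatorname{vol}\operatorname{Sh}(K_I)$. Now Eqs. (6) and (7), with $\binom ml\le m^l/l!$, give Eq. (4).

Write $z_i$ for the $i$th factor in Eq. (4). Since $z_{2k+s}\le4m\lambda\gamma_{k+1}/s$ for $s\ge1$, the sum is at most $e^{4m\lambda\gamma_{k+1}}\prod_{i\le2k}(1+z_i)$. Finally $z_{2j-1},z_{2j}\le4m\lambda\gamma_j/j$, which gives Eq. (5). ∎

### C.2. Chaining over Subsamples

**Lemma C.2.** *Let $\mathcal B\subseteq\{0,1\}^n$ be nonempty, and let $A_m$ be the average of $\log|\mathcal B_I|$ over all $m$-element sets $I\subseteq[n]$. For uniform $\sigma\in\{\pm1\}^n$,*
$$\mathbb E\max_{b\in\mathcal B}\langle\sigma,b\rangle\le3\sum_{m\in\{1,2,4,\dots\},\ m\le n}\sqrt{n/m}\,A_m.$$

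*Proof.* Let $b=b(\sigma)$ be a maximizer and $J$ an independent uniform permutation of $[n]$. Define
$$Y_m=(b_{J_1},\dots,b_{J_m}),\qquad H_m=H(Y_m\mid J)\le A_m,\qquad\mu_m=\mathbb E[b\mid J,Y_m],$$
where $H$ is Shannon entropy. Conditioning reduces entropy, so by symmetry the increments $H_{m+1}-H_m$ are nonincreasing. For $m\ge1$ it follows that $H_{m+1}-H_m\le H_m/m$, and $H_{m'}\le2H_m$ when $m'\le2m$.

The variance of a Bernoulli variable is at most half its entropy. For $m<m'$, the vector $v=\mu_{m'}-\mu_m$ therefore satisfies
$$\mathbb E\|v\|^2\le\mathbb E\|b-\mu_m\|^2\le\tfrac n2(H_{m+1}-H_m).$$
Given $J$, the vector $v$ is a function of $Y_{m'}$. Let $P_J$ be the conditional mass function of $Y_{m'}$. For fixed $u$ and $\eta>0$, we have $\mathbb Ee^{\eta\langle\sigma,u\rangle}\le e^{\eta^2\|u\|^2/2}$. Summing over the possible values of $Y_{m'}$ gives
$$\mathbb E\Big[P_J(Y_{m'})\,e^{\eta\langle\sigma,v\rangle-\eta^2\|v\|^2/2}\Big]\le1.$$
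By Jensen's inequality, $\mathbb E\langle\sigma,v\rangle\le H_{m'}/\eta+\eta\,\mathbb E\|v\|^2/2$. Optimizing $\eta$ yields
$$\mathbb E\langle\sigma,\mu_{m'}-\mu_m\rangle\le\sqrt{nH_{m'}(H_{m+1}-H_m)}.$$
This is $\sqrt n\,H_1$ for $(m,m')=(0,1)$. It is at most $\sqrt{2n/m}\,H_m$ for $m\ge1$ and $m'=\min\{2m,n\}$. Since $\mu_0$ is deterministic and $\mu_n=b$, summing these steps proves the lemma. ∎

### C.3. The Risk Bound

We use symmetrization, contraction and Bousquet's inequality (see Boucheron et al., 2013). Let $Z=\sup_f(R(f)-\widehat R(f))$. For every fixed $f_0\in\mathcal F$,
$$R(\hat f_{\rm RL})-R(f_0)\le Z+\widehat R(f_0)-R(f_0).\tag{8}$$
By Eq. (2), the expected excess risk is at most $\mathbb EZ$.

Let $Q_i(a)$ be the midpoint of the cell of $\Lambda_i$ containing $a$. Almost surely no $f(x_i)$ lies on $\Lambda_i$, and then $\psi_{\rm RL}(f(x_i),S_i)=|Q_i(f(x_i))-Q_i(y_i)|$. Symmetrization and contraction give
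$$\mathbb EZ\le\frac2n\,\mathbb E\sup_f\sum_i\sigma_iQ_i(f(x_i)).$$
Define $Q_i'$ in the same way from a lattice $\Lambda_i'$ with the same spacing $w_i$ and an independent uniform shift. The average of $Q_i'(a)$ over this shift is $a$. By Jensen's inequality,
$$\frac{\mathbb EZ}2\le\frac1n\mathbb E\sup_f\sum_i\sigma_if(x_i)+\frac1n\mathbb E\sup_f\sum_i\sigma_i(Q_i-Q_i')(f(x_i)).\tag{9}$$

**The first term.** Theorem 1.2 of Rudelson & Vershynin (2006), with Dudley's inequality, bounds it by $Cn^{-1/2}\int_0^\infty\sqrt{v(s)}\,ds$. Here $v(s)$ is the largest number of sample points shattered with gap $s$. Since $v(s)\le\#\{j\le n:\gamma_j\ge s\}$, the term is at most
$$C\sum_{j\le n}\frac{\gamma_j}{\sqrt{jn}}\le C\Big(2\gamma_{k+1}+\sum_{j\le k}\frac{\gamma_j}{\sqrt{jn}}\Big).$$

**The second term.** Off the two lattices, $Q_i-Q_i'$ takes values in one coset of $w_i\mathbb Z$ and inside $(-w_i,w_i)$. So it takes at most two values, and
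$$(Q_i-Q_i')(f(x_i))=c_i+w_ib_i(f),\qquad b_i(f)\in\{0,1\},$$
with $c_i$ independent of $f$. Let $\mathcal B=\{b(f):f\in\mathcal F\}$. By contraction and $w_i\le q$, the term is at most $\frac qn\mathbb E\max_{b\in\mathcal B}\langle\sigma,b\rangle$.

The bit $b_i(f)$ is determined by the cells of $f(x_i)$ in $\Lambda_i$ and $\Lambda_i'$. Hence $|\mathcal B_I|$ is at most the product of the two cell counts on $I$. By Lemma 3.1, each of the two lattice sequences satisfies Lemma C.1 with $\lambda=2/q$, conditionally on the instances. Jensen's inequality and Eq. (5) give
$$\mathbb EA_m\le\frac{16m\gamma_{k+1}}q+4\sum_{j\le k}\log\Big(1+\frac{8m\gamma_j}{qj}\Big).$$
Summing over powers of two, $\sum_{m\le n}\sqrt m\le4\sqrt n$ and $\sum_mm^{-1/2}\log(1+mz)\le C\sqrt z$. The latter follows from $\log(1+u)\le\min\{u,4u^{1/4}\}$ by splitting the sum at $m=1/z$. Lemma C.2 now bounds the second term by
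$$C\Big(\gamma_{k+1}+\sum_{j\le k}\sqrt{\frac{q\gamma_j}{jn}}\Big).$$
Adding the two terms proves Eq. (3).

**High probability.** The losses lie in $[0,B+q]$ and have mean at most $B$, so their second moments are at most $B(B+q)$. Put $\zeta=(B+q)\log(2/\delta)/n$. We may assume $\zeta\le B$, since otherwise the claim is trivial. Bousquet's inequality gives
$$Z\le2\mathbb EZ+C(\sqrt{B\zeta}+\zeta)$$
with probability at least $1-\delta/2$. Choose $f_0$ with $R(f_0)\le R^\star+\sqrt{B\zeta}$, and apply Bernstein's inequality to $\widehat R(f_0)-R(f_0)$ in Eq. (8). ∎

### C.4. Other Losses

Let $\phi$ be convex and $L$-Lipschitz on $[-B,B]$. Define a measure $\nu$ of mass $L$ on $[-B,B]$ by $\nu[-B,r]=(\phi'_+(r)+L)/2$ for $r<B$. Comparing derivatives gives $\phi(r)=\text{const}+\int|r-u|\,\nu(du)$.

Thus $\int\psi_{\rm RL}(a-u,S)\,\nu(du)$ is unbiased for $\phi(a-y)$ up to a constant. Its expected uniform deviation is at most the $\nu$-integral of $\mathbb EZ$ for the classes $\mathcal F-u$. These have the same $\gamma_j$, so the bound on $\mathbb EZ$ is unchanged. The new loss is at most $L(2B+q)$ and has mean at most $2LB$. Both bounds of Theorem 4.3, multiplied by $L$, therefore hold for its empirical minimizers and the risk $\mathbb E\phi(f(x)-y)$.

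## D. Proofs of Theorem 4.4 and Corollary 4.5

Write $e_j=\sqrt{j\gamma_j(\gamma_j+q)/n}$.

### D.1. The Upper Bound

Let $k+1$ be the first index $j$ with $\gamma_j\le e_j$. It is at most $n$. Then $\gamma_{k+1}\le b_n$, and $e_j\le b_n$ for $j\le k$. The right side of Eq. (3) is $C(\gamma_{k+1}+\sum_{j\le k}e_j/j)\le Cb_n\log(en)$.

### D.2. The Lower Bound

The functions that shatter a set may overshoot the gap by a large amount, so Lemma B.1 does not apply directly. We first confine them to a small box.

Fix $j_0$ with $\gamma_{j_0}>0$. Choose $j\le j_0$ maximizing $e_j$, and put $\gamma=\gamma_j$. Then $\min\{\gamma,e_j\}\ge\min\{\gamma_{j_0},e_{j_0}\}$. For $i\le j$, the inequalities $e_i\le e_j$ and $\gamma_i\ge\gamma$ imply $\gamma_i\le j\gamma/i$.

Take $j$ points shattered with gap $\gamma/2$, and one function for each of the $2^j$ sign patterns. Apply Eq. (4) to these points with spacing $512\gamma$. Its $i$th factor is at most $(j/(8i))^2$, so
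$$\mathbb EN\le\sum_{l\ge0}\Big(\frac{(j/8)^l}{l!}\Big)^2\le e^{j/4}.$$
Almost surely all $2^j$ value vectors lie in open cells. For some realization of the grid, one cell therefore contains the vectors of at least $2^je^{-j/4}>e^{0.44j}$ patterns.

By the Sauer–Shelah lemma, a family of patterns with VC dimension below $j/10$ has at most $(10e)^{j/10}<e^{0.34j}$ members. So the patterns in this cell shatter a set of $k\ge j/10$ coordinates.

Restrict to those coordinates and intersect the closed cell with $[0,B]^k$. We obtain the setting of Lemma B.1 with $s_i\le512\gamma$ and $g_i=\gamma/4$. Take $\pi_i=1/k$ and
$$\beta_i=\beta=c_0\min\Big\{1,\sqrt{\frac{j(\gamma+q)}{n\gamma}}\Big\}.$$
Then $\tau_i^2\le Cn\beta^2\gamma/(j(\gamma+q))\le Cc_0^2$. For a small universal $c_0$ we get $\tau_i\le1/2048$, and hence
$$\mathcal E_n(\mathcal F)\ge\beta\Big(\frac\gamma4-\frac\gamma8\Big)=\frac{c_0}8\min\{\gamma,e_j\}.$$
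Taking the supremum over $j_0$ completes the proof. ∎

### D.3. Proof of Corollary 4.5

For $\alpha>1$, let $k\to\infty$ in Eq. (3) and take $j=1$ in $b_n$. Both bounds have order $n^{-1/2}$. For $\alpha<1$, take $k=j=\lceil n^{1/(1+\alpha)}\rceil$. Then $\gamma_k$, $e_k$ and $\sum_{i\le k}e_i/i$ all have order $n^{-\alpha/(1+\alpha)}$. ∎

## E. Proof of Theorem 4.6

### E.1. The Upper Bound

Rescale so that $B=1$. We may assume that $\varepsilon\le1/4$ and that the integral is finite. Let $h_l=2^{-l}$, and choose $L\ge1$ with $h:=h_L\in[2\varepsilon,4\varepsilon)$. We show that, from $T-1$ threshold examples, some learner has expected excess risk at most
$$226h+\frac4{Th}\sum_{l=1}^Lh_l\log\mathcal N(h_l).\tag{10}$$
The sum is at most $2\int_\varepsilon^1\log\mathcal N(s)\,ds$. By Lemma 3.2, $T-1$ is binomial with success probability $1/(1+q)$, so $\mathbb E[1/T]\le(1+q)/n$. Thus Eq. (10) implies part (a).

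**Reduction to a prior.** Round the members of a minimal $h$-net down to multiples of $h$, and call the resulting class $G$. Its best risk is at most $R^\star+2h$. Instances on which all members of $G$ agree can be replaced by one representative. To compete with $G$, we may therefore assume that $\mathcal X$ is finite.

Learners are then $[0,1]$-valued functions on a finite measure space, and they form a weakly compact convex subset of $L_2$. For each $p$, the expected risk is convex and norm-continuous in the learner, hence weakly lower semicontinuous. By the minimax theorem (Fan, 1953), it suffices to give a learner for each finitely supported prior on $p$.

Fix such a prior, and let $g^*\in G$ minimize the risk under the random $p$. Consider $T$ threshold examples $(x_i,t_i,\xi_i)$ with hidden targets $y_i$. Let $\mathcal G_i$ be generated by the first $i-1$ examples and $x_i$, and put
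$$m_i=\mathbb E[g^*(x_i)\mid\mathcal G_i].$$
As a function of $x_i$, this is a predictor trained on $i-1$ examples. The learner averages these $T$ predictors. By convexity, its expected excess risk over $g^*$ is at most the average of
$$r_i=\mathbb E\big[|m_i-y_i|-|g^*(x_i)-y_i|\big].$$

**Smoothing.** Write $a_i(g)=g(x_i)-m_i$, and define
$$D_i(a)=\int_0^1\big(|m_i+ua-y_i|-|m_i-y_i|\big)\,du,\qquad\overline D_i(a)=\mathbb E[D_i(a)\mid\mathcal G_i].$$
Both functions are convex, $\frac12$-Lipschitz, and zero at $a=0$. Convexity of the absolute value gives $r_i\le-2\mathbb ED_i(a_i(g^*))$. Since $\mathbb E[a_i(g^*)\mid\mathcal G_i]=0$, Jensen's inequality gives $\mathbb E\overline D_i(a_i(g^*))\ge0$. Therefore
$$r_i\le2\,\mathbb E\big[(\overline D_i-D_i)(a_i(g^*))\big].\tag{11}$$

Let $\kappa_a(s)=\operatorname{sgn}(a)(1-s/a)$ for $s$ strictly between $0$ and $a$, and $0$ elsewhere. Then
$$D_i(a)=\int\kappa_a(s)\operatorname{sgn}(m_i+s-y_i)\,ds.$$
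The threshold $t_i$ is uniform and independent of $(\mathcal G_i,y_i,g^*)$. So whenever $m_i+a\in[0,1]$, the quantity $\widehat D_i(a)=-\xi_i\kappa_a(t_i-m_i)$ has conditional mean $D_i(a)$ given these variables. We also have
$$\|\kappa_a-\kappa_b\|_2^2\le\frac{(a-b)^2}{3|a|}\qquad(a\ne0).\tag{12}$$
Indeed, direct integration gives $(a-b)^2/(3\max\{|a|,|b|\})$ if $ab\ge0$, and $|a-b|/3$ otherwise.

**Chaining.** For $g\in G$ and $1\le l<L$, choose $g^l$ in a fixed minimal $h_l$-net with $\|g-g^l\|_\infty\le2h_l$. Put $g^L=g$. Define $a_i^0(g)=0$ and
$$a_i^l(g)=(g^l(x_i)-m_i)\,\mathbb I\big[|g^l(x_i)-m_i|>4h_l\big].$$
Dropping $g$ from the notation, we have $|a_i^l-a_i|\le6h_l$, and $a_i^l=0$ whenever $|a_i|\le2h_l$. By Eq. (12) and the triangle inequality,
$$v_{i,l}:=\|\kappa_{a_i^l}-\kappa_{a_i^{l-1}}\|_2^2\le\frac{108h_l^2}{|a_i|}\quad\text{if }|a_i|>2h_l,$$
and $v_{i,l}=0$ otherwise. Summing a geometric series gives, for every $i$ and $g$,
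$$\sum_{l=1}^L\frac{v_{i,l}}{h_l}\le108.\tag{13}$$

Let $X_{i,l}=\widehat D_i(a_i^l)-\widehat D_i(a_i^{l-1})$ and $\eta_l=h/h_l\le1$. For fixed $g$, we have $|X_{i,l}|\le1$ and $\mathbb E[X_{i,l}^2\mid\mathcal G_i]=v_{i,l}$. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$, applied successively in $i$, shows that
$$W_l(g)=\sum_{i\le T}\big(\mathbb E[X_{i,l}\mid\mathcal G_i]-X_{i,l}-\eta_lv_{i,l}\big)$$
satisfies $\mathbb Ee^{\eta_lW_l(g)}\le1$.

The variable $W_l(g)$ depends on $g$ only through its approximations at levels $l$ and $l-1$. There are at most $\mathcal N(h_l)^2$ such pairs, so $\mathbb E\max_gW_l(g)\le2\log\mathcal N(h_l)/\eta_l$. Telescoping in $l$ and using Eq. (13),
$$\mathbb E\max_{g\in G}\sum_{i\le T}(\overline D_i-\widehat D_i)(a_i^L(g))\le\frac2h\sum_{l=1}^Lh_l\log\mathcal N(h_l)+108Th.\tag{14}$$

Finally, $|a_i^L-a_i|\le4h$. By Eq. (11), the Lipschitz bounds and the unbiasedness of $\widehat D_i$,
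$$r_i\le8h+2\,\mathbb E\big[(\overline D_i-\widehat D_i)(a_i^L(g^*))\big].$$
Average over $i$, apply Eq. (14), and add the approximation error $2h$. This gives Eq. (10). ∎

### E.2. The Lower Bound

Let $s_i=\sup\{s:H(s)\ge i\}$, with $\sup\emptyset=0$. Let $\mathcal F$ consist of the finitely supported functions on $\{1,2,\dots\}$ with $f(i)\in\{0,s_i\}$. At most $H(s)$ indices have $s_i>s$, and the members of $\mathcal F$ supported on them form an $s$-net. Hence $\mathcal N(s)\le2^{H(s)}$.

Put $\Sigma=\sum_{i:s_i>\varepsilon}s_i$. Then
$$\int_\varepsilon^BH(s)\,ds=\sum_i(s_i-\varepsilon)_+\le\Sigma.$$
Apply Lemma B.1 to the indices with $s_i>\varepsilon$, taking $a_i=0$, $g_i=s_i/2$, $\pi_i=s_i/\Sigma$ and $\beta_i=\varepsilon/(4s_i)$. The assumption on $n$ gives $\tau_i^2\le n\varepsilon^2/(4q\Sigma)\le1/4$. Therefore
$$\mathcal E_n(\mathcal F)\ge\sum_i\pi_i\beta_i\frac{s_i}4=\frac\varepsilon{16}.\qquad∎$$
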